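\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Note}{\mathsf{Note}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Out}{\mathsf{Out}}

\title{Minimizing Cost in Restless Multi-Armed Bandits\\ Is as Hard as Enumerating the Joint State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the minimization problem for Restless Multi-Armed Bandits (RMABs), an agent must meet a reward threshold at every step while spending as little as possible. Witter and Hellerstein proved that a bi-criteria approximation of this problem is PSPACE-hard. We prove an unconditional and essentially tight lower bound. For $n\ge2$ arms with $N$ states each, where $N$ exceeds an absolute constant, every deterministic random access machine needs time $\Omega\big(N^n/(n\log N)^{O(1)}\big)$ to find even the first action of an approximate policy. The bound holds for every approximation factor, success probability and discount factor. It is uniform in $n$ and $N$, so it gives the exact exponent for a fixed number of arms and the exact base for arms of a fixed size. The hard instances have unit costs, small non-negative rewards and only one stochastic arm. On such instances, dynamic programming achieves any fixed approximation factor above one in time $N^n(n\log N)^{O(1)}$. Our reduction also shows that the approximation problem is EXPTIME-hard.
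\end{abstract}

\section{Introduction}

A Restless Multi-Armed Bandit (RMAB) is a collection of independent Markov Decision Processes (MDPs), called arms, tied together by one constraint per time step \cite{whittle}. Classically the constraint is a budget. Witter and Hellerstein \cite{wh} introduced the \emph{minimization problem}, in which the constraint is a reward threshold and the objective is cost. Their main theorem says that it is PSPACE-hard to come within any fixed factor $\alpha$ of the optimal cost while meeting the threshold with any fixed probability $\rho>0$.

With $n$ arms of $N$ states each, one can always treat an RMAB as a single MDP on $N^n$ joint states. It is natural to hope for something faster, because the arms interact only through one linear inequality. PSPACE-hardness leaves room for this hope in several settings.

\paragraph{A Few Large Arms}
For fixed $n$, the problem is solvable in polynomial time. PSPACE-hardness does not tell us whether two arms can be handled in nearly linear time, or a hundred arms in cubic time.

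\paragraph{Many Small Arms}
The arms in the reduction of \cite{wh} grow with the input. Even a hardness result for arms of constant size would be consistent with running times such as $N^{n/2}$ or $2^{\sqrt n}$.

\paragraph{Weak Guarantees}
One might save time by accepting a large $\alpha$ and a small $\rho$, by discounting heavily, or by computing only the next action.

\medskip
We show that, in the worst case, a deterministic algorithm gains nothing in any of these settings beyond a factor polylogarithmic in $N^n$.

\subsection{Our Contributions}

Our first contribution is the lower bound, Theorem~\ref{thm:main}. It rests on no complexity assumption and applies to random access machines. It does not come from the size of the output, since the algorithm returns a single action.

Our second contribution is the construction that makes the bound tight when there are many arms. The reductions of \cite{pt,wh} give each arm a copy of a common clock. We cannot afford that, since one wasted bit per arm loses a factor $2^n$. We instead design arms whose entire state is usable memory. A controller with $O(\log(n\log N))$ bits addresses, reads and writes these arms through the reward constraint alone.

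Our third contribution is a matching algorithm, Theorem~\ref{thm:upper}, for a class that contains the hard instances.

Finally, we obtain EXPTIME-hardness for every $\alpha$ and $\rho$ (Corollary~\ref{cor:exp}), which implies the theorem of \cite{wh}. Their reduction uses negative rewards, state-dependent costs and a discount factor that tends to one. Ours needs none of these.

\subsection{Related Work}

\paragraph{Hardness of Restless Bandits}
Papadimitriou and Tsitsiklis \cite{pt} proved that the classical RMAB problem is PSPACE-hard; see \cite{nino} for a recent review. For the minimization problem, the strongest earlier result we know is that of \cite{wh}. We borrow two ideas from it: the threshold forces independent arms to exchange information, and the first action encodes the result of a computation. Controlling a population of identical MDPs with a common action is EXPTIME-hard \cite{mst}, but that model has no reward constraint.

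\paragraph{Unconditional Time Lower Bounds}
The simulation of deterministic time by games goes back to \cite{cks}. Adachi, Iwata and Kasai \cite{aik} combined such a simulation with the time hierarchy theorem to obtain a lower bound with exponent $(k-1)/4-\varepsilon$ for a $k$-pebble game. Berkholz \cite{berkholz} transferred it to consistency tests. Recently, Balasubramanian and Majumdar \cite{bm} obtained exponent $2k-\varepsilon$ for intersecting a pushdown automaton with $k-1$ finite automata. These bounds concern other problems, fixed $k$, and multitape Turing machines. We follow the same general plan of simulation and diagonalization.

\paragraph{Simulating Random Access}
Heath, Kolesnikov and Ostrovsky \cite{hko} and Heath \cite{heath} showed that circuits with cycles simulate random access machines with polylogarithmic overhead. Lemma~\ref{lem:walk} adapts their method, which combines read-once memory with an online permutation network. We prove it in full because we need a very regular wiring. Using small checksums to supervise a large memory is in the spirit of memory checking \cite{blum}.

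\section{RMAB Definition and Notation}

Arm $i\in[n]$ has a finite state set $\mathcal S_i$, an initial state, a transition function $\tau_i$, a reward function $r_i$ and a cost function $c_i$. At step $t$ the agent sees all the states $s_i^{(t)}$ and picks actions $a_i^{(t)}\in\{0,1\}$. An arm is \emph{played} under action $1$ and \emph{rests} under action $0$. The arms then move independently. We fix a rational discount factor $\beta\in(0,1)$ and write $N\ge2$ for a bound on every $|\mathcal S_i|$. Policies may be randomized and may depend on the history. Logarithms are in base $2$.

\begin{definition}[Plain Instance]
An instance with integer threshold $R\ge1$ is \emph{plain} if
\begin{enumerate}
\item $c_i(0)=0$ and $c_i(1)=1$ for every arm;
\item rewards are deterministic, with $r_i(s,0)=0$ and $r_i(s,1)\in\{0,\dots,R\}$;
\item transitions are deterministic, except that a transition of arm $1$ may choose between two states by a fair coin.
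\end{enumerate}
We say that arm $i$ \emph{offers} $r_i(s,1)$ in state $s$.
\end{definition}

The input lists, in binary, the reward and the successors of each state-action pair of each arm. A plain instance therefore has $O(nN)$ entries.

An \emph{algorithm} is a deterministic program for a random access machine (RAM). It has finitely many registers and an indirectly addressed memory, which initially holds the input and is otherwise zero. Arithmetic, bitwise operations, comparisons and memory accesses take one step each. The algorithm may use integers of $O(n\log N+\log R)$ bits, so it can handle a whole joint state in one step. This covers the usual word RAM on every run of at most $N^n$ steps.

\section{The Minimization Problem}

We recall the two problems of \cite{wh}.

\begin{problem}[Exact Minimization]
A policy is \emph{feasible} if, with probability one,
\begin{align}\label{eq:constraint}
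\sum_{i=1}^n r_i(s_i^{(t)},a_i^{(t)})\ge R
\end{align}
at every step $t$. Find a feasible policy minimizing $\E\big[\sum_{t\ge1}\beta^{t-1}\sum_i c_i(a_i^{(t)})\big]$.
\end{problem}

\begin{problem}[Approximate Minimization]
Let $\alpha\ge1$ and $\rho\in(0,1]$. Find a policy whose cost is at most $\alpha$ times the exact optimum and which satisfies \eqref{eq:constraint} with probability at least $\rho$ at every step. As in \cite{wh}, this probability is over the draw of the rewards alone, given the current states and actions.
\end{problem}

An instance is \emph{feasible} if it has a feasible policy. A joint action is a \emph{safe first action} if some feasible policy takes it at step $1$ with positive probability. When rewards are deterministic, every $(\alpha,\rho)$-approximate policy is feasible, so it begins with a safe first action.

\begin{theorem}\label{thm:main}
There are absolute constants $N_0$ and $c$ with the following property. Let $A$ be an algorithm that returns a safe first action on every feasible plain instance. Then there is a constant $C$ such that, for all $n\ge2$ and $N\ge N_0$, algorithm $A$ takes at least
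\[
\frac{N^n}{C\,(n\log N)^c}
\]
steps on some feasible plain instance with $n$ arms, at most $N$ states per arm, and $R\le C(n\log N)^c$. In particular, for any $\alpha\ge1$, $\rho>0$ and $\beta$, the bound applies to finding the first action of an $(\alpha,\rho)$-approximate policy.
\end{theorem}

Thus no algorithm runs in time $O(N^{n-\varepsilon})$ for a fixed $n\ge2$, and none runs in time $O((N-\varepsilon)^n)$ for a fixed $N\ge N_0$.

\begin{proof}[Proof Outline]
We turn $T$ steps of a RAM into a game between a player and a coin-tossing referee. The referee has a register of about $\log T$ bits and a much smaller workspace. The player first names a bit, and can survive forever exactly when this bit is not the output of the RAM.

We then build the game from arms. Most arms are cycles that advance when played, and they store the register in their phases. The threshold lets at most one of them rest at a time, and a checksum of their rewards reveals which one did. The remaining arms run the referee. The resulting instance simulates nearly $N^n$ steps.

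Finally, we simulate a program that builds its own instance, runs $A$ on it, and outputs the bit chosen by $A$. If $A$ were fast, its choice would lose the game.
\end{proof}

The full proof is in Appendix~\ref{app:main}. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:exp}
For any $\alpha\ge1$, $\rho>0$ and $\beta$, finding the first action of an $(\alpha,\rho)$-approximate policy is EXPTIME-hard, even on feasible plain instances with at most $N_0$ states per arm.
\end{corollary}

The time bound persists when nearly all arms have two states, and also when meeting the threshold is trivial.

\begin{corollary}\label{cor:variants}
For $(\alpha,\rho)$-approximation, the time bound of Theorem~\ref{thm:main} also holds on each of the following classes.
\begin{enumerate}
\item[(a)] For $2\le N<N_0$: plain instances with $n$ arms, of which $O(\log n)$ have at most $N_0$ states and the others have at most $N$ states.
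\item[(b)] For $N\ge N_0$: instances with $n$ zero-cost arms of at most $N$ states, plus a one-state arm that costs $1$ and offers $R$.
\end{enumerate}
\end{corollary}

\section{A Matching Algorithm}

Dynamic programming over joint actions would cost an extra factor $2^n$. On plain instances we avoid it by choosing the actions one arm at a time.

\begin{theorem}\label{thm:upper}
Fix $\alpha>1$ and $\beta$. Given a feasible plain instance with $n\ge2$ arms, a stationary $(\alpha,1)$-approximate policy can be computed in time $O(n^2RN^n)$.
\end{theorem}

\begin{proof}
Split each step into decisions for arms $n,n-1,\dots,1$, in this order. A node $(\mathbf s,i,u)$ records the arm states $\mathbf s$, in which the arms above $i$ have already moved, and the reward $u$ collected so far in this step, capped at $R$. At $i=1$ we allow only choices that bring the reward to at least $R$. Such a choice leads to one or two nodes $(\mathbf s',n,0)$. Only arm $1$ is random, so splitting a step reveals nothing to the agent. There are at most $n(R+1)N^n$ nodes, each with at most two choices.

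Repeatedly delete nodes with no choices, and choices with a deleted successor. With reverse adjacency lists this takes linear time. By induction, every policy fails with positive probability from a deleted node. Every surviving node has a surviving choice. So the feasible policies are those that use only surviving choices.

On surviving joint states, let $V$ be the optimal cost and $V_j$ the optimal discounted cost of the first $j$ steps. One sweep over the nodes computes $V_{j+1}$ from $V_j$. Take $j=O(\log n)$ with $n\beta^j\le\alpha-1$. All values up to $V_{j+1}$ are rationals of $O(\log n)$ bits, so we compute them exactly.

Let $\pi$ always make the minimizing choices of the sweep from $V_j$ to $V_{j+1}$. A step costs at most $n$, so $V_{j+1}\le V_j+n\beta^j$. Iterating this inequality along $\pi$ bounds the cost of $\pi$ by $V_j+n\beta^j/(1-\beta)$. A feasible policy plays an arm at every step, so $V\ge1/(1-\beta)$. Since $V_j\le V$, the cost of $\pi$ is at most $\alpha V$.
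\end{proof}

\section{Conclusion}

On plain instances whose threshold is bounded by a suitable polynomial in $n\log N$, approximate minimization with fixed $\alpha>1$ has deterministic time complexity $N^n$, up to factors polynomial in $n\log N$. This holds for all $n\ge2$ and $N\ge N_0$.

We have not tried to make $N_0$ small, and our bound does not cover instances in which \emph{every} arm has two states. The diagonal argument does not apply to randomized or non-uniform algorithms, for which we have only Corollary~\ref{cor:exp}. We also leave open the weaker version of the problem in which the per-step probability $\rho$ is averaged over past transitions.

\begin{thebibliography}{BEG$^+$94}
\bibitem[AIK84]{aik} A. Adachi, S. Iwata, and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM}, 31(2):361--376, 1984.
\bibitem[BM26]{bm} A. R. Balasubramanian and R. Majumdar. Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814, 2026.
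\bibitem[Ber13]{berkholz} C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. \emph{Log. Methods Comput. Sci.}, 9(4:2), 2013.
\bibitem[BEG$^+$94]{blum} M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor. Checking the correctness of memories. \emph{Algorithmica}, 12:225--244, 1994.
\bibitem[CKS81]{cks} A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1):114--133, 1981.
\bibitem[Hea23]{heath} D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.
\bibitem[HKO23]{hko} D. Heath, V. Kolesnikov, and R. Ostrovsky. Tri-state circuits: A circuit model that captures RAM. In \emph{CRYPTO}, 2023.
\bibitem[MST19]{mst} C. Mascle, M. Shirmohammadi, and P. Totzke. Controlling a random population is EXPTIME-hard. arXiv:1909.06420, 2019.
\bibitem[NM26]{nino} J. Ni\~no-Mora. Markovian restless bandits and index policies: A review. arXiv:2601.13045, 2026.
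\bibitem[PT99]{pt} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 24(2):293--305, 1999.
\bibitem[Whi88]{whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A:287--298, 1988.
\bibitem[WH24]{wh} R. T. Witter and L. Hellerstein. Minimizing cost rather than maximizing reward in restless multi-armed bandits. arXiv:2409.03071, 2024.
\end{thebibliography}

\appendix

\section{Proof of the Lower Bound}\label{app:main}

We first state the reduction and deduce Theorem~\ref{thm:main} from it. The subsections then prove the reduction.

\begin{proposition}\label{prop:red}
There are absolute constants $N_0,c_0$ for which the following holds. Let $P$ be a RAM program and $x$ an input. Let $n\ge2$, $2\le M<8n$, $d\ge0$ and $w$ be integers, with $M\ge4$ if $d>0$. Put
\[
N=M2^d,\qquad \bar N=\max\{N,N_0\},\qquad \sigma=|P|+|x|+\lceil\log w\rceil,
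\]
and assume $w\ge n\log\bar N$ and $N^n\ge2^{c_0\sigma}$. From these data, a fixed multitape Turing machine builds, in time $\bar N(w+\sigma)^{c_0}$, a feasible plain instance with $n$ arms such that:
\begin{enumerate}
\item[(i)] every arm has at most $\bar N$ states, all but at most $c_0\sigma$ arms have $N$ states, and $R\le2^{c_0\sigma}$;
\item[(ii)] if $P$ on $x$ outputs $b\in\{0,1\}$ within $N^n2^{-c_0\sigma}$ steps, using only integers below $2^w$, then every policy with $a_1^{(1)}=b$ eventually violates \eqref{eq:constraint} with probability one.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat every $N\ge2$ and produce instances as in (i). For $N\ge N_0$ this gives the theorem.

If $N<8n$, set $M=N$ and $d=0$. Otherwise choose $d$ so that $M=\lfloor N/2^d\rfloor$ lies in $[4n,8n)$. In both cases
\[
(M2^d)^n\ge N^n\big(1+\tfrac1{4n}\big)^{-n}\ge N^n/2,
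\]
so we may assume $N=M2^d$.

Let $D$ be the following program. On input $x=(P,n,M,d,w)$ it builds the instance of Proposition~\ref{prop:red} for $P$, this same $x$, and these parameters. It runs $A$ on the instance, using the odd addresses as fresh memory, and outputs the action that $A$ gives to arm $1$. We run $D$ with $P=D$. Then $\sigma\le C_A+O(\log w)$, where $C_A$ depends only on $A$ and the implied constant is absolute.

The builder and $A$ together use integers of $O(n\log\bar N+\log w)$ bits, with a constant depending only on $A$. Hence there is an integer $\kappa$, depending only on $A$, such that all integers stay below $2^w$ when $w=\kappa n\lceil\log\bar N\rceil$. Fix this $w$.

Let $t_A$ be the time that $A$ takes on the instance. There is a quantity $\Delta=C'(n\log N)^{c'}\ge1$, with $c'$ absolute and $C'$ depending only on $A$, such that $2^{c_0\sigma}\le\Delta$ and $D$ takes at most $\Delta(N+t_A)$ steps whenever the proposition applies. We prove the lower bound $N^n/(4\Delta^4)$.

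If $N^n<4\Delta^4$, any feasible plain instance with $n$ one-state arms and $R=1$ will do. Otherwise the proposition applies. The instance is feasible, so $A$ returns a safe first action. Let $b$ be its first coordinate, which is the output of $D$. Some feasible policy has $a_1^{(1)}=b$. By (ii), $D$ must therefore take more than $N^n/\Delta$ steps. Since $N\le N^{n/2}$ and $N^{n/2}\ge2\Delta^2$,
\[
t_A\ge\frac{N^n}{\Delta^2}-N\ge\frac{N^n}{2\Delta^2}.
\]
Also $R\le\Delta$, as required.
\end{proof}

For the rest of this appendix all implied constants are absolute. Let $2\le L\le w$ be an integer, chosen in Section~\ref{sec:param}, and put $T=\lfloor2^L/(4w+4)\rfloor$. The \emph{outcome} is $b\in\{0,1\}$ if $P$ on $x$ outputs $b$ within $T$ steps using only integers below $2^w$. Otherwise the outcome is $\bot$.

\subsection{From a Program to a Walk}

Identify $\ZZ_{2^L}$ with the $L$-bit strings. Let $F$ consist of the identity, the maps $z\mapsto z\pm1$, and the $L$ maps that flip one bit. This set is closed under inverses. We simulate $P$ by a walker that never revisits a vertex and leaves a note at each vertex it visits.

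\begin{lemma}\label{lem:walk}
There are a set $\Lambda$ of $O(L^2)$ layers, distinct vertices $v_0,\dots,v_J\in\Lambda\times\ZZ_{2^L}$, and notes $\eta_0,\dots,\eta_J\in\{0,1\}^\mu$, where $\mu$ is a fixed polynomial in $w+\sigma$, with the following properties.
\begin{enumerate}
\item[(a)] Every note begins with $1$. The rest of $\eta_0$ is $(P,x,L,w)$ padded with zeros, and $v_0=(\lambda_0,0)$ for a fixed layer $\lambda_0$.
\item[(b)] Given $\eta_i$, a fixed polynomial-time algorithm reports whether $i=J$. If $i<J$, it returns a \emph{direction} $(\lambda',f',\lambda'',f'')\in(\Lambda\times F)^2$. Writing $v_i=(\lambda,z)$, we have $(\lambda',f'(z))=v_{i'}$ for some $i'\le i$, and $(\lambda'',f''(z))=v_{i+1}$. A second fixed polynomial-time algorithm computes $\eta_{i+1}$ from $\eta_i$ and $\eta_{i'}$.
\item[(c)] For $b\in\{0,1\}$, a designated bit $\mathrm{flag}_b$ equals $1$ in some note if and only if the outcome is $b$.
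\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reading each entry once.} We first simulate $P$ by a process with stages $u=0,\dots,2^{L-1}-1$. In stage $u$ the process names a target $q_u$. Either $q_u<u$ and it is shown entry $q_u$ of a ledger, or $q_u=2^{L-1}+u$ and it is shown nothing. It then writes entry $u$, which may be empty. We arrange that all targets are distinct.

Store the memory of $P$ in a binary trie of depth $w$ whose nodes are ledger entries. An inner node holds two pointers, possibly null, and a leaf holds a value. A cell absent from the trie has its initial content, which can be computed from $x$. The working state of the process holds $P,x,L,w,u$, the program counter, the registers, a root pointer (initially null), and one root-to-leaf path.

Each instruction is given $2w+2$ stages. For a load or a store, the process reads the path to the address in $w+1$ stages, treating missing nodes as empty. It then writes a fresh copy of the whole path, from the leaf upward, in $w+1$ stages, and updates the root pointer. The entries it read are now unreachable, so they are never requested again. Stages that need no entry use the target $2^{L-1}+u$. There are enough stages for $T$ instructions. The process idles after $T$ instructions, after an overflow, or after $P$ halts. It sets $\mathrm{flag}_b$ if $P$ halts with output $b$.

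\emph{Routing the requests.} For $0\le j\le L$, let $\nu_j(u)$ count the stages before $u$ whose targets share the first $j$ bits of $q_u$. Since targets are distinct, $\nu_j(u)<2^{L-j}$. Let $z_j(u)$ consist of the first $j$ bits of $q_u$, followed by $\nu_j(u)$ written in $L-j$ bits. Then $z_0(u)=u$ and $z_L(u)=q_u$, and each $z_j$ is injective. For $j<L$ and $1\le h\le L$, let $z_{j,h}(u)$ consist of the first $L-h$ bits of $z_j(u)$ and the last $h$ bits of $z_{j+1}(u)$.

In stage $u$ the walker starts at $(\mathrm{in}_0,u)$. For $j=0,\dots,L-1$, with $b$ equal to bit $j+1$ of $q_u$, it follows the path
\[
(\mathrm{in}_j,z_j),\ (\mathrm{out}_j,z_j),\ (\mathrm{mid}_{j,b,1},z_{j,1}),\ \dots,\ (\mathrm{mid}_{j,b,L},z_{j,L}),\ (\mathrm{in}_{j+1},z_{j+1}).
\]
At $(\mathrm{in}_L,q_u)$, if $q_u<u$, it copies the requested entry from the note at $(\mathrm{entry},q_u)$. It then retraces its route in a second copy of the layers, starting with the copy of $(\mathrm{in}_L,q_u)$. It completes the stage and moves to $(\mathrm{entry},u)$, where its note includes entry $u$. Unless this was the last stage, it continues to $(\mathrm{in}_0,u+1)$.

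Every move applies a map in $F$. A note contains the working state of the process, the current vertex, the positions $z_j$ found so far in this stage, and at most two entries. When the walker needs no earlier note, it inspects its own vertex.

It remains to explain how the walker finds $z_{j+1}$. It does so while moving from $\mathrm{in}_j$ to $\mathrm{out}_j$. If $\nu_j(u)=0$, then $\nu_{j+1}(u)=0$. Otherwise it inspects $(\mathrm{out}_j,z_j-1)$. That note was left by the latest earlier stage $u'$ whose target has the same first $j$ bits. It gives $\nu_{j+1}(u')$ and bit $j+1$ of $q_{u'}$, say $b'$. Of the $\nu_j(u)$ earlier targets with this prefix, exactly $\nu_{j+1}(u')+1$ continue with $b'$. So
\[
\nu_{j+1}(u)=\begin{cases}\nu_{j+1}(u')+1&\text{if }b=b',\\ \nu_j(u)-\nu_{j+1}(u')-1&\text{if }b\ne b'.\end{cases}
\]

\emph{No vertex is repeated.} A stage visits each layer at most once. Since each $z_j$ is injective, it suffices to consider the layers $\mathrm{mid}_{j,b,h}$; their second copies are visited at the same coordinates. Suppose stages $u'<u$ meet in such a layer. The string $z_{j,h}$ begins with the first $j$ bits of the target. So the two targets share these bits, and they also share the next bit $b$. Put
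\[
\delta=z_j(u)-z_j(u'),\qquad \delta'=z_{j+1}(u)-z_{j+1}(u').
\]
These numbers count the stages in $[u',u)$ whose targets have the common prefix of length $j$ and $j+1$, respectively. Hence $1\le\delta'\le\delta$. Agreement in the first $L-h$ bits gives $\delta<2^h$. Agreement in the last $h$ bits makes $\delta'$ a multiple of $2^h$. This is a contradiction.
\end{proof}

\subsection{From a Walk to a Game}

\begin{lemma}\label{lem:game}
There is a fixed Turing machine, the \emph{referee}, with the following behavior. It has $O(\sigma)$ bits of workspace, initially holding $(P,x,L,w)$, and reads and writes single bits of an $L$-bit register. It may toss coins, ask a player for bits, and reject. The player sees everything and is first asked for a bit $b$. If $b$ is not the outcome, the player can avoid rejection forever, whatever the coins show. If $b$ is the outcome, the referee rejects with probability one under every strategy.
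\end{lemma}

\begin{proof}
A \emph{type} $\theta=(\lambda,\lambda',f',\lambda'',f'')$ is a layer together with a direction. For each type, take a Boolean circuit with constants and gates of fan-in two, whose inputs are two $\mu$-bit strings $\eta,\eta'$. Its output $\mathrm{test}$ is $1$ exactly when $\eta$ begins with $1$ and the first algorithm of Lemma~\ref{lem:walk}(b) returns the direction of $\theta$. Its outputs $\mathrm{new}_1,\dots,\mathrm{new}_\mu$ give the result of the second algorithm. The usual tableau construction gives such circuits of size polynomial in $\mu$, with wiring computable in space $O(\log\mu)=O(\sigma)$.

We define a system of inference rules on \emph{atoms} $Q(z)$, where $Q$ is a predicate name and $z\in\ZZ_{2^L}$. The \emph{facts} are the atoms $\Note_{\lambda_0,i,b}(0)$ for which bit $i$ of $\eta_0$ is $b$. For all types, layers, bit positions and bit values, we have the following rules, each applicable at every $z$:
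\begin{align*}
\Gate_{\theta,\eta[i],b}(z)&\leftarrow\Note_{\lambda,i,b}(z),\\
\Gate_{\theta,\eta'[i],b}(z)&\leftarrow\Note_{\lambda',i,b}(f'(z)),\\
\Gate_{\theta,\gamma,\gamma(b_1,b_2)}(z)&\leftarrow\Gate_{\theta,\gamma_1,b_1}(z)\wedge\Gate_{\theta,\gamma_2,b_2}(z),\\
\Note_{\lambda'',i,b}(z)&\leftarrow\Gate_{\theta,\mathrm{test},1}\big((f'')^{-1}(z)\big)\wedge\Gate_{\theta,\mathrm{new}_i,b}\big((f'')^{-1}(z)\big),\\
\Out_b(z)&\leftarrow\Note_{\lambda,\mathrm{flag}_b,1}(z),\\
\Out_b(z)&\leftarrow\Out_b(z+1).
\end{align*}
In the third rule, $\gamma$ is a gate fed by $\gamma_1$ and $\gamma_2$, and $\gamma(b_1,b_2)$ is its value on inputs $b_1,b_2$. A constant gate has a rule with no premises. Names of predicates and rules have $O(\sigma)$ bits. A rule can be computed from its name, and a predicate can be checked against the facts, in space $O(\sigma)$.

We claim that $\Out_b(0)$ is derivable if and only if the outcome is $b$. Put the all-zero string at every unvisited vertex, and define which atoms are \emph{true}:
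\begin{itemize}
\item $\Note_{\lambda,i,b}(z)$ is true if bit $i$ of the string at $(\lambda,z)$ is $b$;
\item $\Gate_{\theta,\gamma,b}(z)$ is true if $\gamma$ has value $b$ on the strings at $(\lambda,z)$ and $(\lambda',f'(z))$;
\item $\Out_b(z)$ is true if the outcome is $b$.
\end{itemize}
The facts are true, and every rule preserves truth. For the fourth rule, a test value of $1$ means that $(\lambda,(f'')^{-1}(z))$ is visited and has the direction of $\theta$. The circuit therefore outputs the note at $(\lambda'',z)$. For the fifth rule, use Lemma~\ref{lem:walk}(c). Thus every derivable atom is true. Conversely, induction along the walk derives every bit of every note, because $\eta_{i+1}$ depends only on earlier notes. If the outcome is $b$, the last two rules then derive $\Out_b(0)$. This proves the claim.

The referee keeps a current atom $Q(z)$, with $Q$ in its workspace and $z$ in the register. After receiving $b$, it starts at $\Out_b(0)$ and repeats these steps:
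\begin{enumerate}
\item Toss a coin. On heads, reset the current atom to $\Out_b(0)$.
\item If the current atom is a fact, reject.
\item Draw a rule name by coin tosses. If it does not name a rule with conclusion $Q$, do nothing. Otherwise, reject if the rule has no premises, and replace the current atom by a premise of the player's choice if it has any.
\end{enumerate}
Resetting $z$, testing $z=0$ and applying a map in $F$ can all be done in place, using an index and a carry.

Suppose $\Out_b(0)$ is not derivable. An underivable atom is not a fact, and each rule concluding it has an underivable premise. So the player can keep the current atom underivable forever.

Suppose instead that it has a derivation of height $h$. In any block of $h+1$ iterations, the coins may reset in the first iteration only, and always select the last rule of a shallowest derivation of the current atom. This has probability at least some $\varepsilon>0$, regardless of the history and the strategy. The minimum height then drops in each iteration, so the referee rejects within the block. Hence it rejects with probability one.
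\end{proof}

\subsection{The Storage Arms}

The instance has $k\ge2$ \emph{control arms}, namely arms $1,\dots,k$, and $m=n-k$ \emph{storage arms}. Give the storage arms labels $j=1,\dots,m$, and set
\[
W=\sum_{j=1}^m j,\qquad Z=W+1,\qquad R=mZ+K,
\]
where the positive integer $K$ is fixed in the next subsection.

Storage arm $j$ has state $(v,y)\in\ZZ_M\times\{0,1\}^d$, initially $(1,0^d)$. It offers $Z+j$ if $v=0$, and $Z$ otherwise. Playing it increases $v$ by $1$. Resting leaves its state unchanged, with three exceptions when $d>0$:
\begin{itemize}
\item if $v=1$, the word $y$ rotates by one place;
\item if $v=2$, the first bit of $y$ flips;
\item if $v=3$ and the first bit of $y$ is $1$, then $v$ increases by $1$. We call such a rest \emph{blocked}.
\end{itemize}
The \emph{phase} of the arm at the start of step $t$ is $v-t\bmod M$. An unblocked rest lowers the phase by $1$, and nothing else changes it. Let $H(\phi)$ be the sum of the labels of the arms with phase $\phi$. Then $\sum_\phi H(\phi)=W$. At step $t$, the storage arms offer $mZ+H(-t)$ in total.

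Suppose the control arms offer $K+\omega$ in total at step $t$, and that this amount is collected. Since $W<Z$, constraint \eqref{eq:constraint} reads as follows.
\begin{center}
\begin{tabular}{l|l}
Value of $\omega$ & The constraint holds if and only if\\ \hline
$-B$, where $0\le B\le W$ & no storage arm rests and $H(-t)\ge B$\\
$Z$ & at most one storage arm rests\\
at most $-Z$ & (it never holds)
\end{tabular}
\end{center}
If less is collected, these conditions are still necessary. We let the referee choose $\omega$. Its default is $0$, and it rejects by choosing $-Z$. The agent takes the role of the player.

\begin{lemma}\label{lem:store}
Suppose the referee can, after a bounded wait, issue any chosen $\omega\in[-Z,Z]$ for one step whose residue modulo $M$ it also chooses. Let $\ell=\max\{0,\lfloor(m-2)\log M\rfloor\}$. With $O(\sigma)$ workspace, the referee can then maintain $\ell+md$ bits under reads and writes. Every operation takes a bounded number of steps. The player can always complete it without violating \eqref{eq:constraint}, and every operation completed without a violation is correct.
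\end{lemma}

\begin{proof}
\emph{Measuring $H(\phi)$.} For each $\psi\in\ZZ_M$ in turn, the referee asks for a number $B_\psi\in[0,W]$ and issues $-B_\psi$ at a step $t\equiv-\psi$. It remembers only $B_\phi$ and the running sum, and it rejects unless the final sum is $W$. Surviving requires $B_\psi\le H(\psi)$ for every $\psi$. Both sides sum to $W$, so it requires $B_\phi=H(\phi)$. Truthful answers survive. No phase or word changes.

\emph{Addressing an arm.} The procedure $\textsc{Tick}(j,\phi,v)$ has three parts:
\begin{enumerate}
\item Measure $H(\phi)$.
\item Issue $Z$ at a step $t\equiv v-\phi$.
\item Measure $H(\phi)$ again, and reject unless it has dropped by exactly $j$.
\end{enumerate}
At most one arm rests during the procedure. The value $H(\phi)$ drops only if that arm had phase $\phi$ and its rest was unblocked, and it then drops by the arm's label. So the player can survive exactly when arm $j$ has phase $\phi$ and would not be blocked at position $v$. In every surviving play, arm $j$ rests once at position $v$, and no other storage arm rests.

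\emph{Reading and writing an arm.} To read the phase of arm $j$, the referee asks for a value $\phi$ and runs $\textsc{Tick}(j,\phi-i,0)$ for $i=0,\dots,M-1$. This verifies the answer and restores the phase. Once the phase is known, further ticks with $v=0$ set it to any value.

If $d>0$, a tick with $v=1$ rotates $y$, a tick with $v=2$ flips its first bit, and a tick with $v=3$ certifies that its first bit is $0$. Each is followed by $M-1$ ticks with $v=0$ to restore the phase. To read the first bit, the referee asks the player for it and certifies the answer, flipping the bit before and after if the answer is $1$. It reaches any other bit in the course of $d$ rotations. Thus it has $md$ binary cells and $m$ cells over $\ZZ_M$, all initially zero. All numbers it handles have $O(\sigma)$ bits, because $M<8n$ and $n,d\le w$.

\emph{Changing base.} If $\ell>0$, we represent an $\ell$-bit tape by the two stacks on either side of its head. Regard each stack as an integer, and write the two integers in base $M$ from opposite ends of the $m$ cells. Stacks of $i$ and $\ell-i$ bits need at most
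\[
\lceil i/\log M\rceil+\lceil(\ell-i)/\log M\rceil\le m
\]
digits. To move the head, halve one integer, then double the other and add the remainder. Both operations run in place with one carry. The workspace holds $i$ and the current numbers of digits.
\end{proof}

\subsection{The Control Arms}

So as not to waste the control arms when $N$ is large, we give each of arms $1$ and $2$ a circular tape of $e$ bits, where $1\le e\le w$. The referee sees the first cell of each tape, and may overwrite it and rotate the tape by one place. Its register has
\[
L=\ell+md+2e
\]
bits. Its workspace also holds the parameters $m,M,d,e$.

Time is divided into rounds of $p$ steps, where $p$ is coprime to $M$. The referee makes one Turing machine move per round and issues $\omega$ at the last step of the round. We attach a counter that holds the time of this step modulo $M$. To issue a nonzero $\omega$, the referee writes the value and a residue in two fixed fields of its workspace and enters a waiting state. It stays there until the counter equals the residue, at which point the value is issued. This takes at most $M$ rounds, as Lemma~\ref{lem:store} requires.

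A Turing machine move on $O(\sigma)$ cells, an addition modulo $M$ and a comparison all have circuits of size $O(\sigma)$. So one round is computed by a NAND circuit with at most $g=c_1\sigma$ gates. Here $c_1$ is an absolute integer; in particular it does not depend on $k$, $e$ or $p$. The inputs are the referee's state bits (including the counter), a player's bit, a coin, and the first cell of each tape. The outputs are the next state bits, two instruction bits for each tape, and $\omega+Z$ in binary. We may assume that the outputs are distinct gates.

We check the circuit with one equation, as in the usual reductions to subset sum. For bits $u_1,u_2,o$, we have $o=\mathrm{NAND}(u_1,u_2)$ if and only if
\[
u_1+u_2+2o-o'-2=0
\]
for some auxiliary bit $o'$. The left side always lies in $[-3,2]$. Number the gates from $0$, multiply the left side for gate $i$ by $4^i$, and let $X$ be the sum. If any term is nonzero, then the lowest such term shows that $X\ne0$. So $X=0$ exactly when all the gate equations hold.

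Distribute the gates among the control arms, at most $h$ per arm, where $hk\ge g$. In addition, arms $1$ and $2$ each take the two gates that instruct their own tape. An arm stores the bits $o,o'$ of each of its gates, and every state bit whose next value one of its gates computes. Arm $1$ also stores the player's bit and the coin. Every control arm counts steps modulo $p$. Thus a control arm has at most $p\,2^{3h+8+e}$ states. The initial states encode the referee's initial configuration.

Set $K=5Z\cdot4^g$. Each of $ZX$, $-ZX$ and $\omega$ is an affine function of the stored bits. Its coefficients, including the constant term, have absolute values summing to at most $K$. Hence $K$ plus any one of these functions can be split into non-negative offers, each depending on the state of one arm. Indeed, rewrite each negative term $-au$ as $a(1-u)-a$, and give the remaining constant, which is non-negative, to arm $1$.

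A round has three phases.

\paragraph{Guess Phase}
In the first step, arm $1$ stores its action as the player's bit, and its transition tosses the coin. In the following steps, arm $1$ stores its actions as the values of its bits $o,o'$. Throughout these steps arm $2$ offers $K$ and the other control arms offer $0$. Next, arms $2,\dots,k$ fill in their bits $o,o'$ in the same way, in parallel, while arm $1$ alone offers $K$. This takes at most $4h+9$ steps. We pad the phase to $p-3$ steps, with arm $1$ alone offering $K$.

\paragraph{Check Phase}
For two steps the control arms offer $K+ZX$ and then $K-ZX$ in total.

\paragraph{Command Phase}
For one step the control arms offer $K+\omega$ in total. Each arm then replaces its state bits by their next values, and arms $1$ and $2$ carry out their tape instructions.

\medskip
Actions have no other effect on the control arms. We cap all offers at $R$, which does not affect \eqref{eq:constraint}. The instance is plain.

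If $X\ne0$, one of the two check steps offers at most $K-Z$, so the constraint fails. Therefore, in a round without a violation, the circuit is evaluated correctly. The control arms then offer exactly $K$ at every step but the last, so storage arms can rest only in the command phase, as the table permits. Conversely, the agent can enter either player's bit, enter the correct gate values, and collect all control offers, since an arm offers $0$ whenever it is storing its action.

By Lemma~\ref{lem:store}, every play without a violation is thus a play of the game of Lemma~\ref{lem:game} without rejection, with $b=a_1^{(1)}$. Moreover, every strategy that avoids rejection gives a feasible policy. At least one bit differs from the outcome, so the instance is feasible. If $a_1^{(1)}$ equals the outcome, a violation occurs with probability one.

\subsection{Choosing the Parameters}\label{sec:param}

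\begin{proof}[Proof of Proposition~\ref{prop:red}]
Set
\[
h=\min\{g,\lfloor(\log\bar N)/6\rfloor\},\qquad k=\max\{2,\lceil g/h\rceil\}.
\]
The product of the primes up to $y$ is $2^{\Omega(y)}$ by Chebyshev's bound, so the least prime not dividing $M$ is $O(\log M)$. Let $p$ be the least power of this prime that is at least $4h+12$. Then $p=O(h\log M)$, and so $p\,2^{3h+9}=O(\sqrt{\bar N}\log^2\bar N)$. Choose the absolute constant $N_0\ge64$ so that this is always at most $\bar N$. Let $e\ge1$ be the largest integer with $p\,2^{3h+8+e}\le\bar N$. Every control arm then has at most $\bar N$ states.

If $h=g$, then $k=2$ and $\bar N/2^e\le p\,2^{3g+9}=2^{O(\sigma)}$. If $h<g$, then $k\le2g/h$ and $\log\bar N\le12h$, so $\bar N^k\le2^{24g}$. In both cases
\[
2^{2e}\ge N^k2^{-O(\sigma)}.
\]
Also $k\le n$: this is clear in the first case, and in the second it follows from $N^n\ge2^{c_0\sigma}$ once $c_0\ge24c_1$.

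Since $2^\ell\ge M^{m-2}/2$ and $M<8n$, we get
\[
2^L\ge\frac{(M2^d)^m\,2^{2e}}{2M^2}\ge N^n2^{-O(\sigma)}.
\]
We also have $2\le L\le n\log\bar N\le w$, as assumed earlier. For $c_0$ large enough, it follows that $T=\lfloor2^L/(4w+4)\rfloor\ge N^n2^{-c_0\sigma}$. Together with the previous subsection, this proves (ii).

Part (i) holds because the storage arms have $M2^d=N$ states, $k=O(\sigma)$, and $R=mZ+5Z\cdot4^g=2^{O(\sigma)}$. Finally, the parameters, the circuit, the initial states and each of the $O(n\bar N)$ table entries are computable in time polynomial in $w+\sigma$.
\end{proof}

\section{Proof of Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
A language in EXPTIME is decided by a RAM program $P$ in at most $2^q$ steps with integers below $2^q$, where $q$ is a polynomial in the length of the input $x$. Apply Proposition~\ref{prop:red} with $M=N_0$, $d=0$ and $w=n\lceil\log N_0\rceil$. Here $\sigma=O(|P|+|x|+\log n)$. So we can choose $n\ge N_0$, polynomial in $|x|$, with $n\ge q+c_0\sigma$. The hypotheses of the proposition hold, the instance is built in polynomial time, and it is feasible. By (ii), every safe first action gives arm $1$ the complement of the output of $P$. The first action of any $(\alpha,\rho)$-approximate policy therefore decides whether $x$ is in the language.
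\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
For (a), recall that the proof of Theorem~\ref{thm:main} treats every $N\ge2$. When $N<N_0$ we have $\sigma=O(\log n)$, and Proposition~\ref{prop:red}(i) gives the stated arm sizes.

For (b), let the program $D$ modify its instance before calling the algorithm: it sets all costs to zero and adds the one-state arm. The original instance is feasible, so the new optimum is $0$. An $(\alpha,\rho)$-approximate policy must then have cost $0$, and so it almost surely never plays the new arm. Its first action, restricted to the original arms, is therefore safe. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
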